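# How Many Choices Does It Take to Reveal a Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu, Rawat, Rust, Zhang and Zhong (2025) infer beliefs from binary choices with a structural logit model containing logit decision noise of scale σ and normal calculational errors of scale η. They prove identification when η = 0 and the design is unrestricted, and leave open whether the two shocks can be separated. We show that the original bingo cage designs globally identify all five parameters, provided that at some prior the subject favors each cage after at least two sample outcomes. We then determine what it costs to use this identification. For 0 < σ ≤ 1, 0 ≤ η ≤ 1, 0 < δ ≤ 1/2 and a fixed reward, distinguishing a noisy Bayesian from all subjects with a belief coefficient off by at least δ takes on the order of

$$\delta^{-2}\sigma^{-4}(1+\eta/\sigma)^{12}$$

choices. The lower bound covers every adaptive design, and a fixed design with seven cells attains it. Calculational errors of fixed size therefore raise the cost from σ⁻⁴ to σ⁻¹⁶.

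## 1 Introduction

A subject who always picks the more likely of two cages need not have correct beliefs. It is enough that her posterior falls on the correct side of 1/2. Her confidence is revealed only by the pattern of her mistakes, and a good decision maker makes few of them.

Mu et al. (2025) meet this difficulty when comparing humans with ChatGPT in the experiments of El-Gamal and Grether (1995, 1999). In their model one shock disturbs the subject's log odds and a second disturbs her choice. Their Lemma 2 identifies beliefs when the first shock is absent, using priors that tend to 0 or 1. They leave open whether binary choices can separate the shocks, and estimate the model with one at a time. They also give a numerical example in which very different beliefs produce almost the same choices.

We show how far their identification result can be improved. Theorem 1 proves that the existing designs identify beliefs and both shocks under an observable crossing condition. Apart from two borderline cases five cells then suffice, and four generically do not.

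Theorem 2, our main result, gives the sample size needed to test whether beliefs are Bayesian, up to absolute constants, for noise scales at most one. Without calculational errors it grows like σ⁻⁴ as decision noise vanishes. With calculational errors of fixed size it grows like σ⁻¹⁶. Extreme priors, different cages and sequential design cannot improve these orders.

The results relate to two lines of work. The first concerns identification of binary response models from finitely many regressor values. The closest result is due to Shklyar (2015), who shows that four values identify a logistic regression with normal Berkson error of unknown variance. He needs no crossing condition, but his model is the boundary case ζ = 0 of the family below, where the scale of beliefs has dropped out. Duan et al. (2021) treat logistic regression with misclassified outcomes and no error in the index. Other studies bring in additional structure or data. Drugowitsch et al. (2016) separate inference noise from selection noise through its growth with the number of cues, and Smolin and Wilder (2026) anchor the belief scale of language models with reported probabilities.

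The second line concerns slow rates under singular information (Rotnitzky et al., 2000). Our lower bound combines Le Cam's two point method (see Tsybakov, 2009) with moment matching, as used for mixtures by Heinrich and Kahn (2018) and Wu and Yang (2020). The global arguments rest on a property of this particular model: in suitable coordinates its Jacobian is strictly totally positive.

Section 2 sets up the model, section 3 treats identification, and section 4 treats sample size. Section 5 concludes. All proofs are in the appendices.

## 2 Model and Testing Background

In a *binomial design*, cage A is selected with prior probability π and cage B otherwise. The cages contain marked balls in proportions $p_A$ and $p_B$. The subject sees $d$ marked balls in $D$ draws with replacement and names a cage. A correct answer earns a fixed reward, normalized to 1.

A *cell* is a pair $x=(x_1,x_2)$, where $x_1$ is the log likelihood ratio of the sample and $x_2$ is the log prior odds. When $p_A\ne p_B$, $x_1$ is a nonconstant affine function of $d$.

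Let Λ be the logistic distribution function and $Z$ a standard normal variable. As in Grether (1980), beliefs depend on a linear index $u_\beta(x)=\beta_0+\beta_1x_1+\beta_2x_2$. The subjective posterior is $\Pi_s=\Lambda(u_\beta(x)+\eta Z)$, and the subject chooses A with probability $\Lambda((2\Pi_s-1)/\sigma)$. Shocks are independent across trials. The conditional choice probability (CCP) of Mu et al. is thus

$$P_\theta(x)=F_{\sigma,\eta}(u_\beta(x)),\qquad F_{\sigma,\eta}(u)=E\,\Lambda\!\left(\frac1\sigma\tanh\frac{u+\eta Z}{2}\right),\tag{1}$$

where $\theta=(\beta,\sigma,\eta)\in\Theta=\mathbb R^3\times(0,\infty)\times[0,\infty)$. A *noisy Bayesian* has $\beta=\beta^*=(0,1,1)$.

**Definition 1 (Identification).** A set of cells identifies θ if no other element of Θ has the same CCP on those cells.

**Definition 2 (Testing cost).** An experiment of size $n$ observes $n$ choices and then accepts or rejects. Each cell may be any point of $\mathbb R^2$, selected in light of earlier choices and possibly at random. The testing cost $N(\sigma,\eta,\delta)$ is the least size of an experiment that rejects with probability at most .05 at $(\beta^*,\sigma,\eta)$, and at least .80 at every $\tilde\theta\in\Theta$ with $\|\tilde\beta-\beta^*\|_\infty\ge\delta$.

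The noise scales of the alternative $\tilde\theta$ are unrestricted.

## 3 Identification of Beliefs and Both Shocks

We first change coordinates. Put

$$g_\zeta(y)=\frac{\tanh(\sqrt\zeta\,y)}{\sqrt\zeta},\qquad g_0(y)=y,\qquad G_\zeta=\Lambda\circ g_\zeta .$$

For $q=(\tau,b,\zeta)$ in $\Omega=[0,\infty)\times(0,\infty)\times[0,\infty)$, define

$$Q(t;q)=E\,G_\zeta\!\left(\frac{t+\sqrt\tau Z}{b}\right).$$

This function is strictly increasing in $t$ and satisfies $Q(-t;q)=1-Q(t;q)$. For every λ > 0,

$$F_{\sigma,\eta}(\lambda t)=Q\!\left(t;\ \frac{\eta^2}{\lambda^2},\ \frac{2\sigma}{\lambda},\ \sigma^2\right).\tag{2}$$

So τ and $b$ measure the two shocks relative to the belief scale λ, which is recovered as $\lambda=2\sqrt\zeta/b$.

**Lemma 1 (Total positivity).** *Fix $0<t_1<t_2<t_3$ and let $T(q)=-(Q(t_i;q))_{i=1}^3$. Then $T$ is continuously differentiable on Ω and every minor of its Jacobian is positive. Moreover, $T$ is one-to-one and has a continuous inverse on its image.*

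Two different curves in this family therefore meet at most twice on the positive half line. The equal spacing of binomial outcomes lets us use this fact even when the intercept is unknown.

**Theorem 1 (Identification).** *Consider a binomial design with $p_A\ne p_B$ in $(0,1)$, $D\ge5$ and at least two priors in $(0,1)$. Let $\theta\in\Theta$. Suppose that at one of the priors, $P_\theta$ is below 1/2 for at least two values of $d$ and above 1/2 for at least two.*

*(a) The design identifies θ.*

*(b) Suppose also that at this prior no CCP equals 1/2, and that the two CCPs adjacent to the crossing do not sum to 1. Then five cells identify θ: the two nearest outcomes on each side of the crossing, and any cell with a different prior.*

*In contrast, any four cells fail to identify every θ in an open dense subset of Θ.*

The California design has $D=6$ and the Wisconsin design has $D=7$, so both are covered. At the pooled California estimate $\beta=(.05,2.38,1.86)$ of Mu et al., the crossing for π = 1/2 lies between $d=3$ and $d=4$, as required.

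The proof works for equally spaced cells on any line. An unrestricted design therefore identifies every θ with $(\beta_1,\beta_2)\ne(0,0)$. We do not claim that the crossing condition is necessary in finite designs.

## 4 The Cost of Revealing Beliefs

### 4.1 An explicit lower bound

Mu et al. illustrate weak identification by multiplying all parameters by a common factor. Their example leads to a bound on every experiment.

**Lemma 2 (Rescaled subjects).** *For every $\theta\in\Theta$, every λ > 0 and every experiment of size $n$, the rejection probabilities under θ and λθ differ by at most $2.7\,|\lambda^2-1|\,\sigma^2\sqrt n$.*

Take the most Bayesian human type in their Wisconsin estimates, with $\beta=(.14,1.48,1.40)$, σ = .07 and η = 0. Multiplying by .7 gives nearly Bayesian coefficients, about $(.10,1.04,.98)$. With an even prior and a true posterior of .80, the first subject believes .90 and the second .82. By Lemma 2, telling them apart with size .05 and power .80 takes more than 12,000 choices, whatever the design.

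### 4.2 The sharp order

When calculational errors dominate, there are alternatives much harder to detect than a rescaled subject.

**Theorem 2 (Testing cost).** *There are absolute constants $c,C>0$ such that, for all $0<\sigma\le1$, $0\le\eta\le1$ and $0<\delta\le1/2$,*

$$\frac{c}{\delta^2\sigma^4}\left(1+\frac\eta\sigma\right)^{12}\ \le\ N(\sigma,\eta,\delta)\ \le\ \frac{C}{\delta^2\sigma^4}\left(1+\frac\eta\sigma\right)^{12}.$$

*The lower bound holds against a single overconfident alternative with $\tilde\beta=(0,\lambda,\lambda)$ and $\lambda\ge1+\delta$.*

*The upper bound is attained by sampling equally often the seven cells $(0,0)$, $(i\rho,0)$, $(0,i\rho)$, $i=1,2,3$, where $\rho=\eta+2\sigma$. It remains valid if the null is enlarged to all noisy Bayesians whose noise scales are within a factor of two of σ and η.*

The intuition is as follows. In units of ρ, the subject chooses A when the evidence exceeds a random threshold close to $\sqrt\tau Z+b(L+\zeta L^3/3)$, where $L$ is logistic and $b=2\sigma/\rho$. Changing her confidence by δ changes ζ by order δσ². When $b$ is small, slight adjustments to τ and $b$ restore the second and fourth cumulants of the threshold. The first remaining difference is in the sixth cumulant and has order $\delta\sigma^2b^6$. The testing cost is the inverse square of this quantity.

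The proof must also show that extreme cells reveal nothing more, and that no distant parameter value imitates the subject more closely.

When η = 0, the alternative in the lower bound also has no calculational error. The order $\delta^{-2}\sigma^{-4}$ is therefore sharp in the four parameter model that Mu et al. estimate.

The seven cells can be produced with cages. Those with $x_1=0$ need no draws. Each of the others arises with probability 1/2 from an even prior and one draw with $p_A=1-p_B=\Lambda(x_1)$.

### 4.3 Efficiency and revealed beliefs

Mu et al. measure performance by *decision efficiency* ω, the subject's probability of naming the correct cage divided by the same probability under Bayes Rule.

**Corollary 1.** *Evaluate efficiency under a fixed distribution of trials in which $x_1+x_2$ has a density bounded away from zero on $[0,1]$. For a noisy Bayesian in the range of Theorem 2, $N\ge c\,\delta^{-2}(1-\omega)^{-2}$, where $c>0$ depends only on that distribution.*

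## 5 Conclusion

Under a crossing condition, the existing experiments identify the whole structural logit model. Yet as a noisy Bayesian's decision noise vanishes, the number of choices needed to verify her beliefs diverges, with an exponent that calculational errors raise from 4 to 16. This supports the decision of Mu et al. to compare humans and machines by efficiency.

The lower bounds concern binary choices with a fixed, symmetric reward. They do not apply to designs that vary the payoffs or elicit probabilities, such as that of Holt and Smith (2009).

## Appendix A: Proof of Lemma 1

We use two published results.

* **Composition formula** (Karlin, 1968). For integrable products,
$$\det\Big[\int a_i f_j\Big]_{i,j\le p}=\int_{y_1<\dots<y_p}\det[a_i(y_k)]\,\det[f_j(y_k)]\,dy.$$
* **Univalence theorem** (Gale and Nikaido, 1965; in this form, Moré and Rheinboldt, 1973). Let $T$ be continuously differentiable on a rectangle, with all principal minors of its Jacobian positive. Then for $q\ne\tilde q$ there is an $i$ with $(q_i-\tilde q_i)(T_i(q)-T_i(\tilde q))>0$.

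**Step 1: derivatives.** Write $g=g_\zeta(y)$ and $G=G_\zeta(y)$. Define the odd functions $f_1=-G''$, $f_2=yG'$ and $f_3=-\partial_\zeta G$. Since $g'=1-\zeta g^2$,

$$(f_1,f_2,f_3)=G(1-G)\left(g'\,[\,2\zeta g+g'\tanh(g/2)\,],\ \ yg',\ \ \frac{g-yg'}{2\zeta}\right).$$

The last fraction equals $y^3/3$ at ζ = 0. For $y\ge0$, concavity of $g$ and $g\le y$ give $0\le gg'\le yg'\le g$. Hence

$$|f_3|\le\tfrac12|g|^3G(1-G),\qquad |f_j|\le 2(1+\zeta)(1+|g|)^3G(1-G),\qquad G(1-G)\le e^{-|g|}.\tag{3}$$

Let $Y=(t+\sqrt\tau Z)/b$ and $A_j(t;q)=Ef_j(Y)$. By (3), dominated convergence and the heat equation, $Q$ is continuously differentiable on Ω, with

$$-\partial_\tau Q=\frac{A_1}{2b^2},\qquad-\partial_bQ=\frac{A_2}{b},\qquad-\partial_\zeta Q=A_3,\qquad-\partial_t^2Q=\frac{A_1}{b^2}.\tag{4}$$

The Jacobian of $T$ is therefore $J=A\,\mathrm{diag}(1/(2b^2),1/b,1)$, where $A=[A_j(t_i;q)]$.

**Step 2: the case τ = 0.** For $y>0$, regard $U=f_1/f_2$ and $V=f_3/f_2$ as functions of $r=y^2$. First,

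$$V=\frac1{2\zeta}\left(\frac{\sinh(2\sqrt\zeta y)}{2\sqrt\zeta y}-1\right)=\sum_{k\ge1}\frac{2(4\zeta)^{k-1}r^k}{(2k+1)!}.$$

Thus $V>0$, $V_r>0$ and $V_{rr}\ge0$.

Next let $a_k=(k-\frac12)^2\pi^2$, with π here the circle constant, and use the classical expansions

$$h(s)=\frac{\tanh\sqrt s}{\sqrt s}=\sum_{k\ge1}\frac2{s+a_k},\qquad \kappa(s)=\operatorname{sech}^2\sqrt s=\prod_{k\ge1}\Big(1+\frac s{a_k}\Big)^{-2}.$$

Both functions are positive, with negative first and positive second derivatives. We have

$$U=h(\zeta r)\left[2\zeta+\tfrac12\kappa(\zeta r)\,h(g^2/4)\right].$$

Now $g^2$ equals $(1-\kappa(\zeta r))/\zeta$, or $r$ if ζ = 0. It is concave in $r$ with positive derivative, so $h(g^2/4)$ has negative first and positive second derivatives in $r$. The other factors are positive, nonincreasing and convex. The product rule gives $U>0$, $U_r<0$ and $U_{rr}>0$. Consequently

$$\frac{d^2U}{dV^2}=\frac{U_{rr}V_r-U_rV_{rr}}{V_r^3}>0.$$

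For $0<y_1<y_2<y_3$, the rows of $[f_j(y_i)]$ are positive multiples of $(U_i,1,V_i)$. The entries are positive. The minors of order two are positive because $U$ strictly decreases and $V$ strictly increases. The determinant is positive because $U$ is strictly convex in $V$.

**Step 3: the case τ > 0.** Let $\varphi_\tau$ be the $N(0,\tau)$ density. Since $f_j$ is odd,

$$A_j(t;q)=\int_0^\infty K(t,y)f_j(y)\,dy,\qquad K(t,y)=b\,[\varphi_\tau(t-by)-\varphi_\tau(t+by)].\tag{5}$$

The kernel equals $2b\varphi_\tau(t)e^{-b^2y^2/(2\tau)}\sinh(bty/\tau)$. Expand the hyperbolic sine in its power series. The Cauchy–Binet formula and positivity of generalized Vandermonde determinants show that all minors of $K$ at increasing positive arguments are positive. By Step 2 and the composition formula, so are all minors of $A$, and hence of $J$.

**Step 4: inversion.** The univalence theorem shows that $T$ is one-to-one. To include boundary points in the continuity claim, we use the normal map of Robinson (1992). On the open set $\mathbb R\times(0,\infty)\times\mathbb R$ let

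$$\bar T(q)=T(q^+)+q-q^+,$$

where $q^+$ is the coordinatewise positive part.

If $q^+=\tilde q^+$, then $\bar T(q)-\bar T(\tilde q)=q-\tilde q$. Otherwise, after exchanging the points if necessary, some $i$ has $q_i^+>\tilde q_i^+$ and $T_i(q^+)>T_i(\tilde q^+)$. Then $q_i-q_i^+=0\ge\tilde q_i-\tilde q_i^+$, so $\bar T_i(q)>\bar T_i(\tilde q)$.

Thus $\bar T$ is continuous and one-to-one. By invariance of domain its inverse is continuous. ∎

By (4) and $A_j>0$, we have also shown that for $t>0$, $Q$ is concave in $t$ and decreasing in each of τ, $b$ and ζ.

## Appendix B: Proof of Theorem 1

Let $\tilde\theta$ match the CCP of θ, and fix the prior in the hypothesis. The sign of $P_\theta-1/2$ is the sign of the index. After reversing the order of $d$ if necessary, the two indices are $\lambda(d-m)$ and $\tilde\lambda(d-\tilde m)$, with $\lambda,\tilde\lambda>0$ and $1<m<D-1$. With $q$ and $\tilde q$ given by (2),

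$$Q(d-m;q)=Q(d-\tilde m;\tilde q).\tag{6}$$

Put $\psi(t)=Q(t;q)-Q(t;\tilde q)$. By Lemma 1, three positive zeros of ψ force $q=\tilde q$.

We claim that $m=\tilde m$. If $m$ is an integer, take $d=m$ in (6). Otherwise both numbers lie in the same interval $(k,k+1)$, with $1\le k\le D-2$. Suppose they differ. By symmetry we may take $\tilde m>m$. Put $r=m-k$.

Equation (6) at $d=k+1,k+2$ and strict monotonicity give

$$\psi(1-r)<0,\qquad\psi(2-r)<0.$$

At $d=k,k-1$, reflection gives $Q(m-d;q)=Q(\tilde m-d;\tilde q)>Q(m-d;\tilde q)$, so

$$\psi(r)>0,\qquad\psi(1+r)>0.$$

If $r=1/2$, these inequalities contradict each other. Otherwise the four points are distinct and the signs alternate when the points are put in increasing order. Then ψ has three positive zeros and vanishes identically, again a contradiction. This proves the claim.

It follows that $\psi(|d-m|)=0$ at every observed $d$. Among six or more outcomes, $|d-m|$ takes at least three distinct positive values, so $q=\tilde q$. By (2), $\sigma=\tilde\sigma$, $\lambda=\tilde\lambda$ and $\eta=\tilde\eta$.

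The two indices now agree on the line of cells with this prior. Since $F_{\sigma,\eta}$ is strictly increasing, they also agree at a cell off that line. Hence $\beta=\tilde\beta$, which proves (a).

The extra conditions in (b) say that $m$ is not an integer and $r\ne1/2$. The outcomes $k-1,\dots,k+2$ then give four distinct distances, and the argument uses only these outcomes and one further cell.

Finally, four cells define a continuously differentiable map from the five dimensional interior of Θ to $\mathbb R^4$. Its rank is locally constant on an open dense set. By the constant rank theorem, each point of that set lies on a curve along which the map is constant. ∎

## Appendix C: Proof of Lemma 2

We first record the two point bound. Suppose that

$$\left|\arcsin\sqrt{P_\theta(x)}-\arcsin\sqrt{P_{\tilde\theta}(x)}\right|\le\Delta\quad\text{for all }x.\tag{7}$$

We may take Δ to be at most a right angle. The Hellinger affinity of two Bernoulli laws is the cosine of the difference in (7), so it is at least cos Δ in every cell.

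Condition on the experimenter's randomization. The next cell is then the same function of past choices under both parameters. Summing out the choices from last to first shows that the laws of the full record have affinity at least $\cos^n\Delta$. Their total variation distance, which bounds the difference in rejection probabilities, is therefore at most

$$\sqrt{1-\cos^{2n}\Delta}\le\Delta\sqrt n.\tag{8}$$

Write $v=v(t;q)=\sqrt{Q(1-Q)}$. Then $d\arcsin\sqrt Q=dQ/(2v)$, and Jensen's inequality gives

$$E\sqrt{G_\zeta(Y)(1-G_\zeta(Y))}\le v.\tag{9}$$

By (2), $P_{\lambda\theta}(x)=Q(u_\beta(x);\eta^2,2\sigma,\lambda^2\sigma^2)$, so rescaling changes only ζ. By (3), (4) and (9),

$$\left|\partial_\zeta\arcsin\sqrt Q\right|=\frac{|A_3|}{2v}\le\frac14\sup_{g\ge0}g^3e^{-g/2}=54e^{-3}<2.7.$$

Thus (7) holds with $\Delta=2.7|\lambda^2-1|\sigma^2$. ∎

## Appendix D: Proof of Theorem 2

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The map $T$ and the matrix $A$ use $t_i=i$.

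### D.1 Small decision noise

**Lemma 3.** *There is $b_1\in(0,1]$ such that the following hold on*

$$S=\{q\in\Omega:\ 1/20\le\tau\le5,\ \ b\le b_1,\ \ \zeta\le60b^2\}.$$

*(i) $\|A^{-1}\|\le Cb^{-6}$.*

*(ii) There are bounded continuous functions $w_1,w_2$ of $q$ with $|w_1A_1+w_2A_2+A_3|\le Cb^6v$ for all real $t$.*

*Proof.* For $j,k\in\{1,2,3\}$ put

$$H_k(t)=-\frac{2\varphi_\tau^{(2k-1)}(t)}{(2k-1)!},\qquad M_{kj}(q)=\int_0^{1/b}y^{2k-1}f_j(y)\,dy.$$

We first show that, uniformly in $t$ and $q$,

$$A_j(t;q)=\sum_{k=1}^3b^{2k}H_k(t)M_{kj}(q)+O(b^8v),\qquad |H_k(t)|\le Cv.\tag{10}$$

For $0\le y\le1/b$ we have $g_\zeta(y)=y\,h(\zeta y^2)\ge h(60)y$. By (3), $|f_j(y)|\le Ce^{-cy}$ on this interval. For $|y|>1/b$ we have $|g|\ge h(60)/b$, so (3) gives $|f_j|\le Ce^{-c/b}\sqrt{G(1-G)}$. By (9), the event $|Y|>1/b$ contributes $O(b^8v)$ to $A_j$.

The remaining contribution is the integral in (5) over $[0,1/b]$. On this interval Taylor's theorem gives

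$$\Big|K(t,y)-\sum_{k=1}^3b^{2k}H_k(t)y^{2k-1}\Big|\le Cb^8y^7\max_{|s|\le1}|\varphi_\tau^{(7)}(t+s)|.$$

The maximum and each $|H_k(t)|$ are at most $Ce^{-t^2/(3\tau)}$. Since $G\ge1/2$ on the positive half line,

$$v^2\ge\tfrac12Q(-|t|;q)\ge\tfrac14\Pr(\sqrt\tau Z\ge|t|)\ge c\,e^{-2t^2/(3\tau)}.$$

Integrating the Taylor bound against $|f_j|$ proves (10).

As $b\to0$ we have $\zeta\to0$. By dominated convergence, $M(q)$ tends uniformly to the matrix $M^0$ with entries $\int_0^\infty y^{2k-1}f_j(y)\,dy$ evaluated at ζ = 0. All minors of $M^0$ are positive, by Step 2 of Appendix A and the composition formula.

Each $H_k/\varphi_\tau$ is an odd polynomial of exact degree $2k-1$. A nonzero odd polynomial of degree at most five has at most two positive zeros. So $H=[H_k(i)]_{i,k}$ is invertible, and its inverse is bounded for $\tau\in[1/20,5]$. By (10),

$$A=H\,\mathrm{diag}(b^2,b^4,b^6)\,\big(M(q)+O(b^2)\big).$$

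This proves (i) for small $b_1$.

For (ii), solve $M_{k1}w_1+M_{k2}w_2+M_{k3}=0$ for $k=1,2$. The leading minor of order two of $M^0$ is positive, so the solution is bounded and continuous for small $b_1$. The terms $k=1,2$ in (10) then cancel. ∎

Define

$$\mathcal N=\{q\in\Omega:\ 1/2\le\sqrt\tau+b\le2,\ \ 0<\zeta\le3b^2\}.$$

By (2), the null subject has

$$P_\theta(x)=Q\!\left(\frac{x_1+x_2}{\rho};q\right),\qquad q=\left(\frac{\eta^2}{\rho^2},\frac{2\sigma}\rho,\sigma^2\right).$$

Since ρ ≤ 3, this $q$ lies in $\mathcal N$. So does the point representing any member of the enlarged null, with the same ρ. Because $1/b=1+\eta/(2\sigma)$, we must show that $N$ has order $(\delta\zeta b^6)^{-2}$.

Fix a small absolute constant $\bar b\le\min(1/4,b_1/2)$. If $q\in\mathcal N$ and $b<\bar b$, then $\tau\in[1/16,4]$ and the box

$$B(q)=[1/20,5]\times[b/2,2b]\times[\zeta/2,5\zeta]$$

is contained in $S$. The differential equations below have continuous right sides on this box. By Peano's theorem, they have solutions that continue until they reach its boundary.

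### D.2 The lower bound

By (8), it suffices to find an alternative with $\tilde\beta=(0,\lambda,\lambda)$ and $\lambda\ge1+\delta$ that satisfies (7) with $\Delta\le C\delta\sigma^2b^6$. Any valid experiment then has $.75\le\Delta\sqrt n$.

If $b\ge\bar b$, take $\tilde\theta=(1+\delta)\theta$. Appendix C gives $\Delta\le7\delta\sigma^2\le7\bar b^{-6}\delta\sigma^2b^6$.

If $b<\bar b$, start at $q$ and follow a curve $(\tau(z),b(z),z)$ satisfying

$$\frac{d\tau}{dz}=2b(z)^2w_1,\qquad\frac{d\log b}{dz}=w_2,\qquad \sigma^2\le z\le(1+2\delta)^2\sigma^2.$$

The interval has length at most $6\delta\sigma^2$, so τ and $\log b$ change by at most $C\delta\sigma^2$. Since $\sigma^2\le3\bar b^2$, the curve stays in the interior of $B(q)$ when $\bar b$ is small enough. Call its endpoint $\tilde q$.

Along the curve, (4) gives $dQ/dz=-(w_1A_1+w_2A_2+A_3)$. By Lemma 3(ii),

$$\sup_t\left|\arcsin\sqrt{Q(t;\tilde q)}-\arcsin\sqrt{Q(t;q)}\right|\le C\delta\sigma^2b^6.$$

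Now set

$$\lambda=(1+2\delta)\,b/\tilde b,\qquad\tilde\beta=(0,\lambda,\lambda),\qquad\tilde\sigma=(1+2\delta)\sigma,\qquad\tilde\eta=\lambda\rho\sqrt{\tilde\tau}.$$

By (2), $P_{\tilde\theta}(x)=Q((x_1+x_2)/\rho;\tilde q)$. Finally, $\lambda\ge(1+2\delta)e^{-C\delta\sigma^2}\ge1+\delta$ for small $\bar b$, because $\log\frac{1+2\delta}{1+\delta}\ge\delta/2$. This proves the lower bound.

### D.3 Global stability

**Lemma 4.** *Let $q\in\mathcal N$, $\tilde q\in\Omega$ and $\epsilon=\|T(\tilde q)-T(q)\|_\infty$. If $\epsilon\le c\,\zeta b^6$, then*

$$|\tilde\zeta-\zeta|+|\log(\tilde b/b)|\le C\epsilon/b^6.$$

*Proof.* First let $b\ge\bar b$. These points $q$ lie in a compact subset of Ω, so it suffices to show that $\|\tilde q-q\|\le C\epsilon$ whenever ε is small.

If this failed, there would be sequences with $q_n\to q_\infty\in\Omega$, $\epsilon_n\to0$ and $\|\tilde q_n-q_n\|>n\epsilon_n$. Continuity of $T^{-1}$ gives $\tilde q_n\to q_\infty$. Since Ω is convex,

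$$T(\tilde q_n)-T(q_n)=(J(q_\infty)+o(1))(\tilde q_n-q_n).$$

This contradicts the invertibility of $J(q_\infty)$.

Now let $b<\bar b$. Solve

$$\dot p(s)=J(p(s))^{-1}\,[T(\tilde q)-T(q)],\qquad p(0)=q.$$

While $p$ is in $B(q)$, Lemma 3(i) and (4) bound the speeds of its coordinates τ, $\log b$ and ζ by $C\epsilon/b^6$. For small $c$ this is a small multiple of ζ ≤ 12, so $p$ remains in the interior of the box for $0\le s\le1$.

Then $T(p(1))=T(\tilde q)$, and Lemma 1 gives $p(1)=\tilde q$. Integrating the speeds proves the claim. ∎

### D.4 The upper bound

Let θ be any member of the enlarged null, represented by $q\in\mathcal N$. Let $\tilde\theta\in\Theta$ be arbitrary, and let ε be the largest difference between the two CCPs on the seven cells. We claim that, for a small absolute constant $c_1$,

$$\epsilon\le c_1\delta\zeta b^6\quad\Longrightarrow\quad\|\tilde\beta-\beta^*\|_\infty<\delta.\tag{11}$$

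*Removing the intercept.* Write $\tilde F=F_{\tilde\sigma,\tilde\eta}$. The cell $(0,0)$ gives $|\tilde F(\tilde\beta_0)-1/2|\le\epsilon$. By Appendix A, the derivative of $\tilde F$ is even and decreasing on the positive half line. Among intervals of a given length, $\tilde F$ therefore increases most over the one centered at zero. So for all $u$,

$$|\tilde F(u+\tilde\beta_0)-\tilde F(u)|\le2\,[\tilde F(|\tilde\beta_0|/2)-1/2]\le2\epsilon.$$

Hence

$$|\tilde F(\tilde\beta_j\rho i)-Q(i;q)|\le3\epsilon,\qquad i=1,2,3,\quad j=1,2.\tag{12}$$

*The slopes.* Monotonicity in the parameters gives $Q(1;q)\ge Q(1;4,2,12)=1/2+c_2$ on $\mathcal N$, with $c_2>0$. For small $c_1$, (12) implies $\tilde F(\tilde\beta_j\rho)\ge1/2+c_2/2$. In particular $\tilde\beta_j>0$.

Apply (2) to $\tilde F$ with $\lambda=\tilde\beta_j\rho$. This yields $\tilde q\in\Omega$ with

$$\|T(\tilde q)-T(q)\|_\infty\le3\epsilon,\qquad\tilde\beta_j=\sqrt{\tilde\zeta/\zeta}\ \cdot\ b/\tilde b.$$

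Lemma 4 gives $|\tilde\beta_j-1|\le Cc_1\delta<\delta$.

*The intercept.* By concavity,

$$\epsilon\ge|\tilde F(\tilde\beta_0)-1/2|\ge\frac{c_2}2\min\left\{1,\frac{|\tilde\beta_0|}{\tilde\beta_1\rho}\right\}.$$

Since $\tilde\beta_1\rho\le9/2$, we obtain $|\tilde\beta_0|\le C\epsilon<\delta$ for small $c_1$. This proves (11).

*The test.* Over the enlarged null, $\zeta b^6$ is at least $2^{-8}$ times its nominal value. By (11), every null and every alternative differ in some cell by at least

$$\gamma=2^{-8}c_1\delta\sigma^2(2\sigma/\rho)^6.$$

Observe each cell $\lceil140/\gamma^2\rceil$ times. By Chebyshev's inequality, with probability at least .95 all seven frequencies are less than γ/2 from their means. Accept if the frequency vector is less than γ/2, in the maximum norm, from the CCP vector of some null subject. This test errs with probability at most .05 under either hypothesis and uses at most $C/\gamma^2$ choices. ∎

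## Appendix E: Proof of Corollary 1

At a cell with $t=x_1+x_2>0$, the subject's win probability falls short of the optimum by $(1-P_\theta)\tanh(t/2)$. Since $Q$ decreases in τ and ζ, we have $P_\theta\le\Lambda(t/(2\sigma))\le\Lambda(1/2)$ for $0<t\le\sigma$. Integrating over this interval gives $1-\omega\ge c\sigma^2$, with $c$ depending on the density bound. Theorem 2 gives $N\ge c\,\delta^{-2}\sigma^{-4}$, and the result follows. ∎

## References

Drugowitsch, J., V. Wyart, A.-D. Devauchelle and E. Koechlin (2016). Computational precision of mental inference as critical source of human choice suboptimality. *Neuron* 92.

Duan, R., Y. Ning, J. Shi, R. J. Carroll, T. Cai and Y. Chen (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.

El-Gamal, M. and D. Grether (1995). Are people Bayesian? Uncovering behavioral strategies. *Journal of the American Statistical Association* 90.

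El-Gamal, M. and D. Grether (1999). Changing decision rules: uncovering behavioral strategies using estimation/classification (EC). In *Beliefs, Interactions and Preferences in Decision Making*. Kluwer.

Gale, D. and H. Nikaido (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* 159.

Grether, D. (1980). Bayes rule as a descriptive model: the representativeness heuristic. *Quarterly Journal of Economics* 95.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Holt, C. and A. Smith (2009). An update on Bayesian updating. *Journal of Economic Behavior and Organization* 69.

Karlin, S. (1968). *Total Positivity*, Volume I. Stanford University Press.

Moré, J. and W. Rheinboldt (1973). On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications* 6.

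Mu, T., P. Rawat, J. Rust, C. Zhang and Q. Zhong (2025). Who is more Bayesian: humans or ChatGPT? arXiv:2504.10636.

Robinson, S. M. (1992). Normal maps induced by linear transformations. *Mathematics of Operations Research* 17.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6.

Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. *Modern Stochastics: Theory and Applications* 2.

Smolin, A. and B. Wilder (2026). Beliefs and behavior in language models. arXiv:2609.07943.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
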